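# Differentially Private Multi-Objective Selection: The Limits of Element Local Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Private selection with one objective can exploit a separate sensitivity for each candidate, and loses nothing in order when these sensitivities are very uneven. We show that this fails with several objectives, and we determine by how much. The task is to select one of $n$ candidates so that no other candidate is as good in all $m\ge2$ objectives and better in one of them by a margin that provably survives $\tau$ changes to the database. Suppose the sensitivities of objective $i$ vary across candidates by a factor of at most $\kappa_i$, and let $\lambda$ solve $\sum_i\kappa_i/(\lambda-1+\kappa_i)=1$, so that $\lambda=\Theta\big((\sum_{i<j}\kappa_i\kappa_j)^{1/2}\big)$.

Under $(\epsilon,\zeta)$-differential privacy with $\epsilon+\zeta\le1/8$ and $n\ge9\lambda^2$, the optimal worst-case margin is $\Theta(\lambda\log n/(\epsilon+\zeta))$. Under pure privacy we find the exact exponent of the optimal failure probability as $\tau\to\infty$, for every $n\ge 2$. It tends to $1/\lambda$ as $n$ grows. If two objectives have unrestricted sensitivities, no finite margin gives a small failure probability, even with four candidates. The upper bounds come from a new mechanism, PrivMargin, which accepts arbitrary admissible sensitivity functions. The lower bounds hold for every private mechanism.

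## 1 Introduction

An analyst who selects a model or a node from sensitive data often has several objectives. Farias, Brito, Flynn, Machado and Srivastava [7] introduced a framework for this task. The analyst supplies each objective together with a sensitivity function, which may depend on the database and on the candidate. Their mechanisms, PrivPareto and PrivAgg, combine these functions automatically, and their experiments show large gains from local sensitivity. They prove bounds on sensitivity, but none on accuracy. We ask what accuracy any mechanism can guarantee from these inputs.

A candidate is Pareto dominated if another is no worse in every objective and strictly better in one. A private mechanism cannot detect a tiny improvement, so we strengthen "strictly better". We say that $r'$ *$\tau$-dominates* $r$ if it is no worse in every objective, and the sensitivity functions certify that its lead in some objective survives any $\tau$ changes to the database. A mechanism *fails* if its output is $\tau$-dominated. Requiring a significant lead in every objective would give a single-objective problem, since a mechanism could then ignore all objectives but the first.

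With one objective, a margin of $O(\log n/\epsilon)$ suffices however uneven the sensitivities are [14]. Since $\tau$ is measured in the candidates' own sensitivities, one might expect the same with several objectives. Instead, the answer depends on the *spread* $\kappa_i\ge1$ of each objective, which bounds the ratio between the sensitivities of two candidates. The governing quantity is the root $\lambda>1$ of

$$\sum_{i=1}^m\frac{\kappa_i}{\lambda-1+\kappa_i}=1. \tag{1}$$

| Spreads | $\lambda$ |
|---|---|
| All equal to $1$ | $m$ |
| Two objectives | $1+\sqrt{\kappa_1\kappa_2}$ |
| One equal to $\kappa$, the rest equal to $1$ | $\Theta(m+\sqrt{\kappa m})$ |
| All equal to $\kappa$ | $1+(m-1)\kappa$ |

Our contributions, for $m,n\ge2$ and in the worst case over instances with given spreads, are the following.

- **Exact exponent.** Under pure privacy, with the other parameters fixed, the optimal failure probability is $\exp(-(1+o(1))\epsilon\tau/K_n)$ as $\tau\to\infty$. The constant $K_n$ is explicit and increases to $\lambda$ (Theorem 6.2).
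- **Optimal margin.** Under $(\epsilon,\zeta)$-privacy with $\epsilon+\zeta\le1/8$ and $n\ge9\lambda^2$, the margin needed for failure probability $1/10$ is $\Theta(\lambda\log n/(\epsilon+\zeta))$ (Theorem 6.3).
- **Unrestricted spreads.** In the same privacy range, if one objective is unrestricted and the others have spread $1$, the optimal margin is $\Theta(n/(\epsilon+\zeta))$ for $n\ge6$. If two are unrestricted and $n\ge4$, no finite margin suffices (Theorem 6.4).
- **Existing mechanisms.** For sensitivities that do not depend on the database and $n\ge3$, global PrivAgg with its best weights has $\sum_i\kappa_i$ in place of $K_n$. For even $n\ge4$, PrivPareto can fail with constant probability at every margin, whichever admissible function it uses (Section 7).

Section 2 gives the definitions and Section 3 discusses related work. Section 4 presents PrivMargin, and Section 5 proves the lower bounds. Section 6 combines the two, Section 7 applies the results to PrivAgg and PrivPareto, and Section 8 concludes.

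## 2 Differential Privacy

### 2.1 Basic Definitions

A database is a vector $x\in\mathcal D^N$ of tuples, and $d(x,y)$ is the Hamming distance. The candidate set $\mathcal R$ has $n\ge2$ elements. There are $m\ge2$ utility functions $u_i(x,r)\in\mathbb R$.

**Definition 2.1** (Differential Privacy [5, 6]). A mechanism $\mathcal M$ is $(\epsilon,\zeta)$-differentially private if
$$\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(y)\in S]+\zeta$$
for all $S\subseteq\mathcal R$ and all $x,y$ with $d(x,y)\le1$. If $\zeta=0$, it is $\epsilon$-differentially private, or *pure*.

We assume $\epsilon>0$ and write $\gamma=\epsilon+\zeta$. We use two consequences of the definition, both of which follow from $1-e^{-a}\le a$.

- A pure $\gamma$-private mechanism is $(\epsilon,\zeta)$-private.
- Under $(\epsilon,\zeta)$-privacy, the outputs on $x$ and $y$ have total variation distance at most $\gamma\, d(x,y)$.

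### 2.2 Sensitivity Functions

**Definition 2.2** (Admissibility [8]). A function $\delta^u(x,t,r)$ is admissible for $u$ if, for all $r$, all integers $t\ge0$ and all $x,y$ with $d(x,y)\le1$,
$$\delta^u(x,0,r)\ge|u(x,r)-u(y,r)|\qquad\text{and}\qquad\delta^u(x,t+1,r)\ge\delta^u(y,t,r).$$

Global sensitivity and element local sensitivity at distance $t$ are both admissible [8]. Taking $y=x$ shows that an admissible function is nonnegative and nondecreasing in $t$. Define

$$B_i(x,t,r)=\sum_{j=0}^{t-1}\delta^{u_i}(x,j,r),\qquad I_i(x,t,r)=\big[u_i(x,r)-B_i(x,t,r),\ u_i(x,r)+B_i(x,t,r)\big].$$

If $d(x,y)\le1$, admissibility gives $B_i(x,t+1,r)\ge|u_i(x,r)-u_i(y,r)|+B_i(y,t,r)$. Therefore

$$I_i(y,t,r)\subseteq I_i(x,t+1,r). \tag{2}$$

In particular, $I_i(x,t,r)$ contains every value that $u_i(\cdot,r)$ takes within distance $t$ of $x$. Up to indexing, these are the intervals used in [7] to bound the sensitivity of the Pareto score.

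### 2.3 Margin and Spread

**Definition 2.3** (Dominance with Margin). Let $\tau\ge1$ be an integer. A candidate $r'$ *$\tau$-dominates* $r$ in $x$ if $u_i(x,r')\ge u_i(x,r)$ for every $i$, and for some $i$ the interval $I_i(x,\tau,r')$ lies strictly above $I_i(x,\tau,r)$.

**Definition 2.4** (Spread). An *instance* consists of a domain $\mathcal D^N$, utility functions $u_1,\dots,u_m$ and admissible functions $\delta^{u_1},\dots,\delta^{u_m}$. It has *spread at most* $\kappa=(\kappa_1,\dots,\kappa_m)\in[1,\infty)^m$ if
$$\delta^{u_i}(x,t,r)\le\kappa_i\,\delta^{u_i}(x,t,r')\quad\text{for all }i,x,t,r,r'.$$

Fix $n,m,\kappa,\epsilon,\zeta$. The optimal failure probability is

$$\beta^*(\tau)=\sup_{\text{instances}}\ \inf_{\mathcal M}\ \max_x\ \Pr[\mathcal M(x)\text{ is }\tau\text{-dominated in }x].$$

The supremum is over instances of spread at most $\kappa$. The infimum is over $(\epsilon,\zeta)$-private mechanisms, which may depend on the instance and on $\tau$. The *optimal margin* $\tau^*$ is the least $\tau$ with $\beta^*(\tau)\le1/10$.

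**Example 2.5.** Let $\alpha=2\tau+1$, and take four candidates with utility vectors
$$a=(0,2\alpha),\qquad b=(\alpha,\alpha),\qquad c=(2\alpha,0),\qquad d=(\alpha,\alpha).$$
All sensitivities are $1$, except that $u_2(b)$ and $u_1(d)$ have sensitivity $\alpha$.

- If one change raises $u_2(b)$ to $2\alpha$, then $b$ $\tau$-dominates $a$.
- If it lowers $u_2(b)$ to $0$, then $c$ $\tau$-dominates $b$.
- If it raises $u_1(d)$ to $2\alpha$, then $d$ $\tau$-dominates $c$.
- If it lowers $u_1(d)$ to $0$, then $a$ $\tau$-dominates $d$.

Thus every candidate is one change away from being $\tau$-dominated. Our results show that cycles of this kind are the only obstruction to the error exponent.

## 3 Related Work

### 3.1 Single-Objective Selection

The exponential mechanism [12] outputs $r$ with probability proportional to $\exp(\epsilon u(x,r)/(2\Delta u))$, where $\Delta u$ is the global sensitivity. It is $\epsilon$-private. Local dampening [8] applies it to a score rescaled by an admissible function, building on local sensitivity [13].

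The closest positive result is the generalized exponential mechanism of Raskhodnikova and Smith [14]. Given candidate sensitivities $\Delta_r$, with probability $1-\beta$ its output has utility at least
$$\max_r\{u(x,r)-4\Delta_r\ln(n/\beta)/\epsilon\}.$$
The spread plays no role in this bound. Antonova et al. [1] compare mechanisms in the same single-objective setting.

### 3.2 Multi-Objective Selection

Our model is that of [7]. PrivAgg privately maximizes a weighted sum of the objectives. PrivPareto privately minimizes the number of dominating candidates. Hou et al. [10] study the private maximization of several submodular objectives. Li et al. [11] trade privacy against a probabilistic form of Pareto efficiency for voting rules. Neither addresses candidate-dependent sensitivities, and we know of no earlier accuracy bound for Pareto selection with such sensitivities.

### 3.3 Techniques

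Scoring a candidate by a distance between databases is standard, as in the inverse sensitivity mechanism [2]. Tversky [16] observed that ignoring small losses can make multi-attribute preferences cyclic. A factor of $m-1$ appears in Geoffrion's bound on trade-offs for weighted sums [9].

Logarithmic lower bounds for single-objective selection under approximate privacy are due to Bafna and Ullman [3] and Steinke and Ullman [15]. Our logarithmic factor uses the resampling argument by which privacy prevents overfitting [4]. What is new here is the dependence on the spreads, and the cycle analysis that determines it exactly.

## 4 PrivMargin Mechanism

PrivMargin scores each candidate by a lower bound on the number of changes needed to make it $\tau$-dominated. It then applies the exponential mechanism.

### 4.1 Threat Score

**Definition 4.1** (Threat Score). For an integer $0\le t<\tau$, say that $r'$ *$t$-threatens* $r$ in $x$ if both of the following hold.

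(a) For every $i$, $\ u_i(x,r')-u_i(x,r)\ge-B_i(x,t,r)-B_i(x,t,r')$.

(b) For some $i$, $\ u_i(x,r')-u_i(x,r)>B_i(x,\tau-t,r)+B_i(x,\tau-t,r')$.

The *threat score* $\rho(x,r)$ is the least $t$ for which some candidate $t$-threatens $r$. It is $\tau$ if there is no such $t$.

Both conditions weaken as $t$ grows, and no candidate threatens itself. Moreover, $\rho(x,r)=0$ exactly when $r$ is $\tau$-dominated.

**Definition 4.2** (PrivMargin). The mechanism outputs $r$ with probability proportional to $\exp(\epsilon\rho(x,r)/2)$.

Given the utilities and sensitivity values, this takes $O(mn^2\tau)$ operations. The mechanism does not need to know the spreads.

### 4.2 Threat Score Sensitivity

**Lemma 4.3.** *The threat score has global sensitivity at most $1$.*

*Proof.* Let $d(x,y)\le1$, and suppose $r'$ $t$-threatens $r$ in $y$ with $t+1<\tau$. Condition (a) says that the top of $I_i(y,t,r')$ is at least the bottom of $I_i(y,t,r)$. By (2), the same holds for the larger intervals $I_i(x,t+1,\cdot)$.

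Condition (b) says that $I_i(y,\tau-t,r')$ lies strictly above $I_i(y,\tau-t,r)$. By (2), the same holds for the smaller intervals $I_i(x,\tau-t-1,\cdot)$.

So $r'$ $(t+1)$-threatens $r$ in $x$. This gives $\rho(x,r)\le\rho(y,r)+1$ when $\rho(y,r)\le\tau-2$, and the inequality is trivial otherwise. ∎

### 4.3 Accuracy Analysis

We must show that some candidate has a large score. If none does, the threats form a cycle, and the next definition describes the worst such cycle.

**Definition 4.4** (Cycle Constant). A *profile* is a vector $c$ of $m$ nonnegative integers, at least two of them positive. Its length is $\ell=\sum_ic_i$. Define
$$K(c)=\min_{i:\,c_i>0}\frac{c_i+1+\kappa_i(\ell-c_i-1)}{c_i},\qquad K_n=\max_{c:\ \ell\le n}K(c).$$

The profile $(1,1,0,\dots,0)$ shows that $K_n\ge2$. When all spreads are $1$, we have $K(c)=\ell/\max_ic_i$, and so $K_n=\min(m,n)$.

**Lemma 4.5.** *If the spread is at most $\kappa$, then $\max_r\rho(x,r)\ge\tau/K_n$ for every $x$.*

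*Proof.* Let $t=\max_r\rho(x,r)$, and suppose $t<\tau/K_n$. Then every candidate is $t$-threatened. Following the threats gives a directed cycle of $\ell\le n$ distinct candidates, each $t$-threatened by the next. Color each edge with an objective that witnesses (b), and let $c_i$ be the number of edges of color $i$.

The increments of each $u_i$ around the cycle sum to zero. Hence at least two colors occur, since otherwise one objective would increase on every edge. Also $t\ge1$, since for $t=0$ no objective decreases and some objective increases. So $c$ is a profile. Put $A=(\tau-t)/t$, and note that $A>K_n-1\ge1$.

Fix $i$ with $c_i>0$ and write $b(v)=B_i(x,t,v)$. Since $\delta^{u_i}$ is nondecreasing in the distance and $\tau-t\ge t$, we have $B_i(x,\tau-t,v)\ge A\,b(v)$. Thus the increment of $u_i$ along an edge $vw$ is

- greater than $A(b(v)+b(w))$ if the edge has color $i$;
- at least $-(b(v)+b(w))$ otherwise.

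For $k=0,1,2$, let $V_k$ be the set of cycle vertices that meet exactly $k$ edges of color $i$, and let $n_k=|V_k|$. Let $b_0$ be the minimum of $b$ on the cycle, so that $b_0\le b(v)\le\kappa_ib_0$. Summing the increments gives

$$0>2A\sum_{V_2}b(v)+(A-1)\sum_{V_1}b(v)-2\sum_{V_0}b(v)\ \ge\ b_0\big(2An_2+(A-1)n_1-2\kappa_in_0\big).$$

The last bracket is therefore negative. Counting edge endpoints gives $2n_2+n_1=2c_i$ and $2n_0+n_1=2(\ell-c_i)$. Also $n_1\ge2$, because $0<c_i<\ell$. So the bracket equals

$$2Ac_i-2\kappa_i(\ell-c_i)+(\kappa_i-1)n_1\ \ge\ 2\big(Ac_i-1-\kappa_i(\ell-c_i-1)\big).$$

It follows that
$$\frac{\tau}{t}=A+1<\frac{c_i+1+\kappa_i(\ell-c_i-1)}{c_i}.$$
This holds for every color used, so $\tau/t<K(c)\le K_n$, a contradiction. ∎

If only one objective has candidate-dependent sensitivities, there is also a bound that does not involve its spread.

**Lemma 4.6.** *Suppose $\delta^{u_i}$ does not depend on the candidate for $i\ge2$, and $\delta^{u_1}$ is any admissible function. Then $\sum_r\rho(x,r)\ge\tau$ for every $x$.*

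*Proof.* Suppose the sum is less than $\tau$. Then each $r$ is $\rho(x,r)$-threatened. We obtain a cycle whose $j$-th edge is a $t_j$-threat, with $\sum_jt_j<\tau$. Color it as before. At least two colors occur, so we may assume that the first edge has a color $i\ge2$.

Write $B(t)=B_i(x,t,\cdot)$. This function is nondecreasing and superadditive, because $\delta^{u_i}$ is nonnegative and nondecreasing in the distance. On the first edge, $u_i$ gains more than $2B(\tau-t_1)$. On the remaining edges it loses at most $2\sum_{j>1}B(t_j)\le2B(\tau-t_1)$. The increments cannot sum to zero, a contradiction. ∎

**Theorem 4.7.** *PrivMargin is $\epsilon$-differentially private. If the spread is at most $\kappa$, it fails with probability at most $n\,e^{-\epsilon\tau/(2K_n)}$. Under the hypothesis of Lemma 4.6, it fails with probability at most $e^{-\epsilon\tau/(2n)}$.*

*Proof.* Privacy follows from Lemma 4.3. A $\tau$-dominated candidate has weight $1$, so the failure probability is at most $n/\sum_re^{\epsilon\rho(x,r)/2}$. By Lemma 4.5 the denominator is at least $e^{\epsilon\tau/(2K_n)}$. In the second case it is at least $n\,e^{\epsilon\tau/(2n)}$, by Lemma 4.6 and Jensen's inequality. ∎

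For large $\tau$, the factor $2$ in the first exponent can be removed by flattening the weights of the best candidates. The proof is in Appendix A.1.

**Lemma 4.8.** *For each $\eta\in(0,1/3)$ there is $C=C(n,\epsilon,\eta)$ with the following property. For every $\tau$ and every instance of spread at most $\kappa$, some $\epsilon$-private mechanism fails with probability at most $C\,e^{-(1-2\eta)\epsilon\tau/K_n}$.*

## 5 Lower Bounds

### 5.1 Cyclic Instances

Fix a profile $c$ of length $\ell\le n$, a margin $\tau$, a real number $t>\tau/K(c)$ and a real number $\mu$. Take a cycle on the positions $j\in\mathbb Z_\ell$, in which edge $j$ runs from $j$ to $j+1$. Color its edges so that color $i$ occupies $c_i$ consecutive edges. Let $\chi_i(j)$ be $1$ if edge $j$ has color $i$, and $0$ otherwise. Define

$$\Delta_i(j)=\begin{cases}\kappa_i&\text{if }c_i>0\text{ and position }j\text{ meets no edge of color }i,\\ 1&\text{otherwise,}\end{cases}$$

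and put $\sigma_i(j)=\Delta_i(j)+\Delta_i(j+1)$.

Suppose $c_i>0$. Each edge of color $i$ has $\sigma_i(j)=2$, and these edges meet exactly $c_i+1$ positions. Hence

$$\sum_j(\tau\chi_i(j)-t)\,\sigma_i(j)=2c_i\tau-2t\big(c_i+1+\kappa_i(\ell-c_i-1)\big)\le2c_i\big(\tau-tK(c)\big)<0.$$

The sum is also negative when $c_i=0$. Adding a suitable positive constant to every term makes the sum zero. So there are numbers $a_i(j)$ with

$$a_i(j+1)-a_i(j)>(\tau\chi_i(j)-t)\,\sigma_i(j)\qquad\text{for all }i,j. \tag{3}$$

Partition $\mathcal R$ into groups $\mathcal R_j$, $j\in\mathbb Z_\ell$, each of size at least $\lfloor n/\ell\rfloor$. A tuple is a subset of $\mathcal R$, which can be read as the candidates that one individual approves. Let $h(x,r)$ be the number of tuples of $x$ that contain $r$. For $r\in\mathcal R_j$, set

$$u_i(x,r)=a_i(j)+\Delta_i(j)\big(h(x,r)-\mu\big),\qquad\delta^{u_i}(x,\cdot,r)=\Delta_i(j).$$

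This instance has spread at most $\kappa$. Its sensitivity functions are the exact element local sensitivities, so the bounds below do not come from loose estimates.

**Lemma 5.1.** *Let $r\in\mathcal R_j$ and $r'\in\mathcal R_{j+1}$. If $h(x,r)\le\mu-t$ and $h(x,r')\ge\mu+t$, then $r'$ $\tau$-dominates $r$ in $x$.*

*Proof.* By (3), for every $i$,
$$u_i(x,r')-u_i(x,r)\ge a_i(j+1)-a_i(j)+t\sigma_i(j)>\tau\chi_i(j)\sigma_i(j).$$
So $r'$ is better in every objective. In the color of edge $j$, its lead exceeds $\tau\sigma_i(j)=B_i(x,\tau,r)+B_i(x,\tau,r')$. ∎

### 5.2 Pure Differential Privacy

**Theorem 5.2.** *If $\zeta=0$, then $\beta^*(\tau)\ge n^{-1}e^{-\epsilon(\tau/K_n+1)}$. For any $\zeta$, if a profile $c$ of length $\ell\le n$ has $K(c)>\tau$, then $\beta^*(\tau)\ge1/\ell-\gamma$.*

*Proof.* Take a profile $c$ of length $\ell\le n$, an integer $t>\tau/K(c)$, and $\mu=t$. Let $x$ consist of $t$ copies of the tuple $\mathcal R_j$ for each $j$. Any mechanism outputs a member of some group $\mathcal R_j$ on $x$ with probability at least $1/\ell$.

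Form $y$ by replacing the $t$ copies of $\mathcal R_j$ with copies of $\mathcal R_{j+1}$. Then $d(x,y)=t$. In $y$, the counts are $0$ on $\mathcal R_j$ and $2t$ on $\mathcal R_{j+1}$. By Lemma 5.1, every member of $\mathcal R_j$ is $\tau$-dominated in $y$.

Under pure privacy, the failure probability on $y$ is at least $e^{-\epsilon t}/\ell$. An optimal profile and $t=\lfloor\tau/K_n\rfloor+1$ give the first claim. For the second, take $t=1$ and use the bound on total variation. ∎

### 5.3 Approximate Differential Privacy

The next bound gains a logarithmic factor. It holds even if the output is allowed many dominators.

**Theorem 5.3.** *Let $\gamma\le1/8$. Let $c$ be a profile of length $\ell$, and let $q,L\ge1$ be integers with $q\,2^L\ell\le n$. Suppose*
$$\tau<\frac{K(c)\,L}{128\,\gamma}.$$
*Then there is an instance of spread at most $\kappa$ with the following property. For every $(\epsilon,\zeta)$-private mechanism there is a database on which, with probability at least $1/6$, the output is $\tau$-dominated by at least $q$ candidates.*

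*Proof.* Let $s=\lfloor1/(8\gamma)\rfloor$, so that $s\ge1/(16\gamma)$ and $s\gamma\le1/8$. Use the cyclic instance with
$$N=sL,\qquad t=sL/8,\qquad\mu=7sL/8.$$
The hypothesis gives $t>\tau/K(c)$. Assign each candidate a label $\pi(r)\in\{0,1\}^L$, so that every label occurs at least $q$ times in every group.

Draw independent uniform bits $\xi_{j,b}$ for $j\in\mathbb Z_\ell$ and $b\in[L]$. The random database $x$ has $L$ blocks. Block $b$ consists of $s$ copies of the tuple
$$T_b=\bigcup_j\{r\in\mathcal R_j:\pi_b(r)\ne\xi_{j,b}\}.$$
In each group, at least $q$ candidates belong to every $T_b$. Their count is $sL=\mu+t$.

Let $J=\mathcal M(x)$. Fix $b$, and form $x'$ by drawing the bits $\xi_{\cdot,b}$ afresh. The output $\mathcal M(x')$ is independent of the original bits $\xi_{\cdot,b}$, so $\Pr[\mathcal M(x')\notin T_b]=1/2$. Conditioned on all the bits, $d(x,x')\le s$. Therefore
$$\Pr[J\notin T_b]\ge1/2-s\gamma\ge3/8.$$

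Let $Y$ be the number of indices $b$ with $J\notin T_b$. Then $\mathbb E[Y]\ge3L/8$ and $Y\le L$, so $\Pr[Y\ge L/4]\ge1/6$. On this event, $h(x,J)\le3sL/4=\mu-t$. By Lemma 5.1, at least $q$ members of the next group then $\tau$-dominate $J$. Averaging over the bits yields one database with the stated property. ∎

## 6 Optimal Margins

We first evaluate the cycle constant. Let $\lambda>1$ be the unique root of (1), and put $f_i=\kappa_i/(\lambda-1+\kappa_i)$. Then

$$\sum_if_i=1,\qquad1+\kappa_i\,\frac{1-f_i}{f_i}=\lambda. \tag{4}$$

Equivalently, $\lambda$ is the Perron eigenvalue of the matrix with $M_{ii}=1$ and $M_{ij}=\kappa_i$ for $j\ne i$, and $f$ is its eigenvector. Let
$$e_2=\sum_{i<j}\kappa_i\kappa_j,\qquad\ell_0=\frac{3}{\min_if_i}.$$
We have $3m\le\ell_0\le3\lambda$, and $\ell_0=3m$ when the spreads are equal.

**Lemma 6.1.**

1. *$K_n\le\lambda$, and $K_n\to\lambda$ as $n\to\infty$.*
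2. *Some profile $c$ of length at most $\ell_0$ has $K(c)\ge\lambda/3$.*
3. *$\sqrt{e_2}\le\lambda-1\le(1+\sqrt2)\sqrt{e_2}$, and $\lambda-1\ge\sum_i\kappa_i-\max_i\kappa_i$.*

The proof is in Appendix A.2.

**Theorem 6.2** (Exact Exponent). *For $\zeta=0$ and all fixed $n,m\ge2$, $\kappa$ and $\epsilon$,*
$$\lim_{\tau\to\infty}\frac{-\ln\beta^*(\tau)}{\epsilon\tau}=\frac1{K_n}.$$

*Proof.* Theorem 5.2 bounds the upper limit by $1/K_n$. Lemma 4.8 bounds the lower limit from below by $(1-2\eta)/K_n$, for every $\eta\in(0,1/3)$. ∎

**Theorem 6.3** (Optimal Margin). *Let $\gamma\le1/8$ and $n\ge\ell_0^2$. The second condition holds whenever $n\ge9\lambda^2$. Then*
$$\frac{\lambda\log_2n}{3072\,\gamma}\ \le\ \tau^*\ \le\ \left\lceil\frac{2\lambda\ln(10n)}{\gamma}\right\rceil .$$
*The lower bound remains true if a mechanism fails only when at least $\lfloor n^{1/4}\rfloor$ candidates $\tau$-dominate its output.*

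*Proof.* For the upper bound, run PrivMargin with budget $\gamma$, and apply Theorem 4.7 with $K_n\le\lambda$.

For the lower bound, take the profile of Lemma 6.1(2), whose length is at most $\sqrt n$. Apply Theorem 5.3 with $q=\lfloor n^{1/4}\rfloor$ and $L=\lfloor\frac14\log_2n\rfloor$. Since $n\ge36$, we have $L\ge1$, and hence $L\ge\frac18\log_2n$. ∎

**Theorem 6.4** (Unrestricted Spreads). *Let $\gamma\le1/8$.*

1. *If $\kappa_2=\dots=\kappa_m=1$, then $\tau^*\le\lceil2n\ln(10)/\gamma\rceil$ for every $\kappa_1$. If also $n\ge6$ and $\kappa_1\ge n^2$, then $\tau^*\ge\lfloor n/2\rfloor/(256\gamma)$.*
2. *If $n\ge4$, then $\tau^*\ge(\min(\kappa_1,\kappa_2)+3)/2$. Hence no finite margin suffices when two spreads are unrestricted.*

*Proof.* The upper bound in (1) is the last claim of Theorem 4.7, with budget $\gamma$. For the lower bound, let $\ell=\lfloor n/2\rfloor$ and $c=(\ell-2,2,0,\dots,0)$. Then
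$$K(c)=\min\left\{\frac{\ell-1+\kappa_1}{\ell-2},\ \frac\ell2\right\}=\frac\ell2,$$
and Theorem 5.3 applies with $q=L=1$.

For (2), the profile $c=(2,2,0,\dots,0)$ has $K(c)=(\min(\kappa_1,\kappa_2)+3)/2$. For every $\tau<K(c)$, Theorem 5.2 gives $\beta^*(\tau)\ge1/4-\gamma>1/10$. ∎

## 7 Application: PrivAgg and PrivPareto

### 7.1 Aggregation Approach

We consider global PrivAgg with nonnegative weights, not all zero. It runs the exponential mechanism on $\sum_iw_iu_i$ with the sensitivity bound $\sum_iw_i\Delta u_i$ of [7]. Write $\Sigma=\sum_i\kappa_i$.

**Proposition 7.1.** *Suppose the sensitivity functions are positive constants $\Delta_i(r)$ with spread at most $\kappa$. With weights $w_i=1/\min_r\Delta_i(r)$, global PrivAgg fails with probability at most $n\,e^{-\epsilon\tau/\Sigma}$. For $n\ge3$ and every $\tau$, there is such an instance on which every choice of weights has worst-case failure probability at least $n^{-1}e^{-\epsilon(\tau+1)/\Sigma}$.*

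*Proof.* With the stated weights, the sensitivity bound is at most $\Sigma$. A $\tau$-dominated candidate trails its dominator by more than $2\tau$ in the weighted sum. This proves the first claim.

For the second, let a tuple be a subset of $[m]\times\mathcal R$, and let $N=2\tau+1$. Let $u_i(x,r)$ be $\Delta_i(r)$ times the number of tuples containing $(i,r)$. Give two candidates $r,r'$ sensitivity $1$ in every objective, and give all others sensitivity $\kappa_i$ in objective $i$.

Choose $i$ of least weight, and let every tuple be $\{(i,r')\}$. Then $r'$ $\tau$-dominates $r$. The weighted sum of $r$ is $w_i(2\tau+1)$ below the maximum, while the sensitivity bound is at least $w_i\Sigma$. So $r$ is selected with probability at least $n^{-1}e^{-\epsilon(2\tau+1)/(2\Sigma)}$. ∎

The ratio $\Sigma/\lambda$ therefore measures how far the worst-case exponent of PrivAgg can be improved as $n$ grows.

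- If all spreads are $1$, then $\Sigma=\lambda=m$, and the exponent is already optimal for $n\ge m$.
- If the two largest spreads are equal, Lemma 6.1(3) gives $\lambda\ge\Sigma/2$. Element sensitivities then gain at most a factor of two.
- In general $e_2\ge\Sigma-1$, so $\lambda\ge\sqrt\Sigma$. The gain is at most quadratic, and this order is attained for $\kappa=(\kappa_1,1)$.

### 7.2 Pareto Approach

The Pareto score $PS(x,r)$ is minus the number of other candidates that are at least as good as $r$ in every objective. Local PrivPareto outputs $r$ with probability proportional to $e^{\epsilon D(x,r)/2}$. Here $D$ is the dampened score for an admissible function $\delta^{PS}$ [7, 8]. We need two properties of it: $D(x,r)\le0$, and
$$D(x,r)\ge-k\quad\text{whenever}\quad PS(x,r)\ge-\sum_{j<k}\delta^{PS}(x,j,r).$$

**Proposition 7.2.** *For every even $n\ge4$ and every $\tau$, there are an instance with all spreads $1$ and a database with the following property. For every admissible $\delta^{PS}$, local PrivPareto outputs a candidate with $n/2$ $\tau$-dominators with probability at least $1/(1+e^{3\epsilon/2})$.*

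*Proof.* Let $n=2g$, and let every objective be the count $h(x,r)$, with sensitivity $1$. Let $x$ consist of $2\tau+1$ copies of a set $G$ of $g$ candidates. Every member of $G$ $\tau$-dominates every $r\notin G$.

For $r\notin G$ we have $PS(x,r)=-(2g-1)$. Adding $r$ to one tuple raises this to $-g$. So admissibility forces $\delta^{PS}(x,j,r)\ge g-1$ for all $j$. Since $3(g-1)\ge2g-1$, we get $D(x,r)\ge-3$.

The $g$ candidates outside $G$ thus have weight at least $e^{-3\epsilon/2}$ each. The $g$ members of $G$ have weight at most $1$ each. ∎

On the same instance, the failure probability of PrivMargin decays exponentially in $\tau$. No refinement of $\delta^{PS}$ can close this gap.

## 8 Conclusion

We determined the worst-case cost of candidate-dependent sensitivities in private Pareto selection. The cost is a cycle constant $K_n$, which tends to a Perron eigenvalue of order $(\sum_{i<j}\kappa_i\kappa_j)^{1/2}$. It gives the exact error exponent under pure privacy. It also gives the optimal margin up to an absolute constant when $\epsilon+\zeta\le1/8$ and $n\ge\ell_0^2$.

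These bounds describe what sensitivity functions alone can guarantee, and particular utilities may have further structure that makes them easier. For general spreads and $n<\ell_0^2$, the optimal margin at constant failure probability remains to be determined up to a constant factor.

## References

[1] D. Antonova, A. Laro, A. McMillan, L. Wolf. Private selection with heterogeneous sensitivities. arXiv:2501.05309, 2025.

[2] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.

[3] M. Bafna, J. Ullman. The price of selection in differential privacy. COLT, 2017.

[4] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[5] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.

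[6] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[7] V. Farias, F. Brito, C. Flynn, J. Machado, D. Srivastava. Differentially private multi-objective selection: Pareto and aggregation approaches. arXiv:2412.14380, 2024.

[8] V. Farias, F. Brito, C. Flynn, J. Machado, S. Majumdar, D. Srivastava. Local dampening: Differential privacy for non-numeric queries via local sensitivity. VLDB Journal 32(6), 2023.

[9] A. Geoffrion. Proper efficiency and the theory of vector maximization. Journal of Mathematical Analysis and Applications 22, 1968.

[10] T. Hou, Y. Wang, Y. Wang, C. Chen, M. Zhao, F. Dang. Multi-objective submodular maximization with differential privacy. arXiv:2606.05596, 2026.

[11] Z. Li, A. Liu, L. Xia, Y. Cao, H. Wang. Trading off voting axioms for privacy. arXiv:2307.07219, 2023.

[12] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

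[13] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[14] S. Raskhodnikova, A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.

[15] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[16] A. Tversky. Intransitivity of preferences. Psychological Review 76, 1969.

## A Proofs

### A.1 Proof of Lemma 4.8

Let $T=\tau/K_n$ and $g(x,r)=\max\{0,T-\rho(x,r)\}$. By Lemma 4.3, $g$ has sensitivity at most $1$. By Lemma 4.5, $\min_rg(x,r)=0$.

Choose $W\ge1$, depending only on $n,\epsilon,\eta$, such that $n\,e^{-\eta\epsilon(W-1)}\le\eta\epsilon$. Define
$$\varphi(z)=\eta z+(1-3\eta)\max\{0,z-W\},\qquad w(x,r)=e^{-\epsilon\varphi(g(x,r))}.$$
The mechanism outputs $r$ with probability $w(x,r)/Z(x)$, where $Z(x)=\sum_rw(x,r)\ge1$.

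*Privacy.* Let $d(x,y)\le1$. The slope of $\varphi$ is at most $1-2\eta$, so $w(x,r)\le e^{(1-2\eta)\epsilon}w(y,r)$. To compare the normalizers, consider two cases.

- If $g(y,r)\le W-1$, then both values of $g$ are at most $W$, and $w(y,r)\le e^{\eta\epsilon}w(x,r)$.
- Otherwise $w(y,r)\le e^{-\eta\epsilon(W-1)}\le\eta\epsilon/n$.

Therefore
$$Z(y)\le e^{\eta\epsilon}Z(x)+\eta\epsilon\le(e^{\eta\epsilon}+\eta\epsilon)Z(x)\le e^{2\eta\epsilon}Z(x).$$
The probability of $r$ under $x$ is thus at most $e^\epsilon$ times its probability under $y$.

*Accuracy.* A $\tau$-dominated candidate has $g=T$, and $\varphi(T)\ge(1-2\eta)T-W$. The failure probability is therefore at most $n\,e^{\epsilon W}e^{-(1-2\eta)\epsilon T}$. ∎

### A.2 Proof of Lemma 6.1

*Part 1.* For any profile, both $c_i/\ell$ and $f_i$ sum to $1$. So some $i$ has $c_i/\ell\ge f_i>0$. Using $\kappa_i\ge1$ and (4),
$$K(c)\le1+\kappa_i\,\frac{\ell-c_i}{c_i}\le1+\kappa_i\,\frac{1-f_i}{f_i}=\lambda.$$
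Conversely, take $c_i=\lceil Hf_i\rceil$ and let $H\to\infty$. By (4), every ratio in Definition 4.4 tends to $\lambda$. Since $K_n$ is nondecreasing, it tends to $\lambda$.

*Part 2.* Take the same profile with $H=2/\min_if_i$. Then $Hf_i\ge2$, so $c_i\le\frac32Hf_i$ and $\ell\le\frac32H=\ell_0$. Since $m\ge2$, we also have $H(1-f_i)\ge2$. Hence
$$\ell-c_i-1\ge H(1-f_i)-1\ge\tfrac12H(1-f_i).$$
Every ratio is therefore at least $1+\kappa_i(1-f_i)/(3f_i)=1+(\lambda-1)/3\ge\lambda/3$.

*Part 3.* Put $A=\lambda-1$, and let $e_k$ be the $k$-th elementary symmetric polynomial in the spreads. Multiplying (1) by $\prod_i(A+\kappa_i)$ gives $\sum_kk\,e_kA^{m-k}=\sum_ke_kA^{m-k}$. Hence
$$A^m=\sum_{k\ge2}(k-1)e_kA^{m-k}\ge e_2A^{m-2},$$
and so $A\ge\sqrt{e_2}$.

Now let $\kappa_1$ be the largest spread, and put $S=\sum_{i\ge2}\kappa_i$. Equation (1) gives $1\ge(\kappa_1+S)/(A+\kappa_1)$, so $A\ge S$. It also gives
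$$\frac{A}{A+\kappa_1}=\sum_{i\ge2}\frac{\kappa_i}{A+\kappa_i}\le\frac SA.$$
Thus $A(A-S)\le\kappa_1S$, which implies $A\le S+\sqrt{\kappa_1S}$. Finally, $\kappa_1S\le e_2$ and
$$S^2\le\kappa_1S+2\sum_{2\le i<j}\kappa_i\kappa_j\le2e_2.$$
Therefore $A\le(1+\sqrt2)\sqrt{e_2}$. ∎
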